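\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\error}{err}
\DeclareMathOperator{\trace}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{Keyed Gradient Codes: The Cost of Random-Straggler Error against Worst-Case Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient codes replicate training data so that a gradient sum can be approximated when some workers straggle. Suppose that each data piece is stored on $r\ge2$ equally loaded workers, a fixed fraction $p$ of the workers straggles, and the number of workers tends to infinity. The optimal error against random stragglers is then $p^r$, while codes from balanced incomplete block designs (BIBDs) have error of order $1/r$ against worst-case stragglers. Sakorikar and Wang analyzed their Soft BIBD codes under a criterion in between, where the worst straggler set is chosen without seeing the realization of the code. We determine how much secrecy or communication it takes to approach $p^r$ under this criterion. If a secret key of $b$ bits selects the data placement and each worker returns $\rho$ linear combinations, then for fixed $r$ the optimal error is $p^r+\Theta((\rho2^b)^{-1/2})$. Our bounds are tight up to polynomial factors in $r$, and they give the exact leading constant when $r,b\to\infty$ with $\log(\rho2^b)=o(r)$. For independent Gaussian gradients, arbitrary nonlinear codes with $R\ge2$ bits per coordinate, and fixed $r$, the optimal error is $p^r+\Theta\big(4^{-R}+\sqrt{(b+\log R)/(2^bR)}\big)$. The lower bounds allow any number of data pieces and unlimited secret randomness in the encoders.
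\end{abstract}

\section{Introduction}
An iteration of distributed gradient descent can be held up by a few slow machines, called \emph{stragglers}. Gradient coding~\cite{Tandon} removes this dependence by storing each data piece on $r$ of the $n$ workers. Exact recovery from $s$ stragglers requires $r>s$. When a constant fraction $p=s/n$ may straggle, one therefore settles for an approximation of the gradient sum~\cite{Raviv,Charles}.

The attainable error depends heavily on how the stragglers are chosen. Against random stragglers, fractional repetition codes (FRCs) have normalized squared error $p^r$, which is optimal~\cite{Charles,Glasgow}. Against worst-case stragglers, expander codes~\cite{Raviv} and BIBD codes~\cite{Kadhe} have error of order $1/r$. This order cannot be improved when there are $n$ data pieces~\cite{Raviv}. The two models are thus exponentially far apart in $r$. Codes that perform reasonably in both are studied in~\cite{SBM,Glasgow}.

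Sakorikar and Wang~\cite{Soft} introduced a random construction, the Soft BIBD code, and bounded the \emph{maximum} over straggler sets of its \emph{expected} error. This order of operations describes an adversary who knows how the code is generated but not the outcome. Their bound equals the BIBD error, which is also the benchmark for the probabilistic codes of~\cite{Jiang}. Under the same criterion, however, an FRC with secretly permuted workers has error $p^r$. The criterion therefore turns secrecy into a resource that spans the whole exponential gap. Communication is a second such resource, since $p^r$ can also be approached without secrecy when the workers return many partial gradients.

This leads to the question studied here: \emph{how much secrecy and communication does a gradient code need to make worst-case stragglers almost as harmless as random ones?} We let a secret key of $b$ bits select a regular data placement with redundancy $r\ge2$, and we let $n\to\infty$ with $p$ fixed.

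In Section~\ref{sec:linear} each worker returns $\rho$ linear combinations. Up to polynomial factors in $r$, the two resources act only through $\Delta=\rho2^b$, and the optimal error exceeds $p^r$ by
\[
\frac1\Delta+\sqrt{\frac{p^r}{\Delta}}.
\]
For large $r$ and $1\ll b\le\log\Delta\ll r$, each secret bit halves the error, and we find the exact constant. With $\rho=1$, a key of $r\log(1/p)+O(\log r)$ bits is necessary and sufficient for error $2p^r$. After that point, halving the excess costs two bits on average. In Section~\ref{sec:nonlinear} we allow arbitrary nonlinear codes of finite rate. For Gaussian gradients and fixed $r$, we determine the excess up to a constant factor for every key length and every integer rate $R\ge2$. In particular, without a key the optimal error is $p^r+\Theta(\sqrt{(\log R)/R})$, so it does not converge exponentially in the rate.

The main contribution is the converse. The lower bounds in~\cite{Raviv,Kadhe,Munim} count the pieces that the adversary can erase, fully or partly. Once the number of pieces is unrestricted, counting erased pieces gives nothing beyond $p^r$, because in the placement that uses every $r$-set of workers, all straggler sets of a given size erase the same fraction. We show that limited communication prevents a code from exploiting such a rich placement. If the error is close to $p^r$, the pieces with exactly two surviving copies must concentrate on a sparse graph, and the adversary can then find a dense subgraph of it.

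Several ingredients come from earlier work. The bias of order $1/\sqrt{\text{degree}}$ in sparse graphs is due to Alon~\cite{Alon}, and was extended to hypergraphs by R\"aty and Tomon~\cite{Raty}. Our Gaussian rounding step follows the method of~\cite{Carlson,Raty}. Replacing a random code by a short list of realizations goes back to Ahlswede~\cite{Ahlswede}. The cost of two key bits per halving parallels the seed length of extractors~\cite{RT}. Shorter messages in gradient coding are studied in~\cite{Ye,Munim}, and rate--distortion limits of gradient aggregation without a designed placement in~\cite{Zhang}. The keys in secure gradient coding~\cite{Zhou} serve a different purpose, namely privacy of the gradients.

\section{Problem Formulation}
We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. Throughout, $p\in(0,1)$ is fixed, and
\[
q=1-p,\qquad \Lambda=\ln(1/q).
\]
We assume $r\ge2$ and $r\mid n$, and take $s=\lfloor pn\rfloor$ unless stated otherwise. Vectors in $\mathbb R^k$ are viewed as functions on $[k]$, with the normalized inner product $\langle g,h\rangle=\frac1k\sum_ig(i)h(i)$ and the corresponding norm. The all-one vector is $\bm1$.

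\subsection{Gradient Coding}
A \emph{placement} assigns to each data piece $i\in[k]$ a set $A_i\subset[n]$ of $r$ workers, so that every worker holds $l=rk/n$ pieces. These are the $(n,k,l,r)$ placements of~\cite{Soft}. In a linear code, each worker returns $\rho$ linear combinations of the gradients of its pieces. The code is described by a real $k\times\rho n$ matrix $G$, in which the $\rho$ columns of a worker vanish outside its pieces. The usual model is $\rho=1$.

For a straggler set $\cS$, let $\cU=[n]\setminus\cS$, and let $G_\cU$ consist of the columns of the workers in $\cU$. The normalized squared error is $\min_{\bm v}\|G_\cU\bm v-\bm1\|^2$. Piece $i$ is \emph{erased} if $A_i\subset\cS$.

\subsection{Keyed Gradient Codes}
\begin{definition}
A linear keyed gradient code with $b$ key bits is a random matrix $\bm G$ of the above form whose placement is a function of a random key $\kappa\in[2^b]$. The distribution of $\kappa$ is arbitrary, $k$ may depend on $\kappa$, and the coefficients may depend on $\kappa$ and on any further secret randomness. Its error is
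\begin{equation}\label{eq:err}
\error(\bm G,s)=\max_{|\cS|=s}\ \EE\Big[\min_{\bm v}\|\bm G_\cU\bm v-\bm1\|^2\Big].
\end{equation}
\end{definition}

This is the criterion used for Soft BIBD codes in~\cite{Soft}. For a deterministic code it is the ordinary worst-case error. The infimum of~\eqref{eq:err} over all codes depends on $n$, and we write $E(r,\rho,b)$ for its limit as $n\to\infty$. We do not claim that the limit exists. Upper bounds refer to the limit superior and lower bounds to the limit inferior. We put
\[
M=2^b,\qquad \Delta=\rho M.
\]

\subsection{Existing Constructions}
The error is at least the fraction of erased pieces. Averaging over $\cS$ shows that every code satisfies
\begin{equation}\label{eq:floor}
\error(\bm G,s)\ge\binom sr\Big/\binom nr=p^r-o(1).
\end{equation}
An FRC partitions the workers into blocks of size $r$ and gives one piece to each block. A uniformly random partition attains~\eqref{eq:floor}, using on the order of $n\log n$ secret bits. At the other extreme, a BIBD code uses no key, and its error~\cite{Kadhe} tends to $p/(p+rq)$.

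\section{Linear Keyed Gradient Codes}\label{sec:linear}
Our first theorem describes the range between these two constructions.

\begin{theorem}\label{thm:main}
There is $c_p>0$, depending only on $p$, such that for all integers $r\ge2$, $\rho\ge1$ and $b\ge0$,
\[
\frac{c_p}{r^2}\left(\frac1\Delta+\sqrt{\frac{p^r}\Delta}\right)\le E(r,\rho,b)-p^r\le r\left(\frac1\Delta+\sqrt{\frac{p^r}\Delta}\right).
\]
\end{theorem}

For fixed $r$ the excess is $\Theta(\Delta^{-1/2})$. With $\rho=1$, the shortest key giving error $p^r+\eta$ therefore has $2\log(1/\eta)+O_{r,p}(1)$ bits. The shortest key giving error $2p^r$ has $r\log(1/p)+O_p(\log r)$ bits. Since the theorem allows secret coefficients at no charge, hiding the coefficients cannot substitute for hiding the placement.

For short keys and large redundancy we obtain the leading constant.

\begin{theorem}\label{thm:sharp}
Let $r\to\infty$ with $\log\Delta=o(r)$. Then
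\[
\big(q^{1/M}-o(1)\big)\frac{\Lambda}{qr\Delta}\le E(r,\rho,b)\le(1+o(1))\frac{\Lambda}{qr\Delta}.
\]
If also $b\to\infty$, then
\[
E(r,\rho,b)\sim\frac{\ln\frac1{1-p}}{(1-p)\,r\rho\,2^b}.
\]
\end{theorem}

For example, if $p\le3/4$ and $r$ is large, a single secret bit already gives an error below the BIBD error. The last theorem of this section concerns finite $n$ and equality in~\eqref{eq:floor}.

\begin{theorem}\label{thm:exact}
Let $r\le s\le n-r$. A linear keyed code with error exactly $\binom sr/\binom nr$ exists if $\Delta\ge\binom{n-1}{r-1}$, and does not exist if $\Delta<\frac1r\binom{n-1}{r-1}$.
\end{theorem}

The proof of Theorem~\ref{thm:exact} is in Appendix~\ref{app:exact}. We prove the other two theorems in the following subsections.

\subsection{Construction from Random Partitions}\label{sec:construction}
By a partition we mean a partition of $[n]$ into blocks of size $r$. Blocks from different partitions are counted separately, even if they are equal as sets.

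\begin{lemma}\label{lem:sample}
For every integer $\Delta\ge1$ there are $\Delta$ partitions such that every $\cS\subset[n]$, with $x=|\cS|/n$, contains at most a fraction
\[
x^r+\sqrt{2rx^r/\Delta}+r/\Delta
\]
of their blocks.
\end{lemma}

The proof is in Appendix~\ref{app:partitions}. Take a uniform key and give $\rho$ of these partitions to each of its $M$ values. The placement for a key has one piece for each block of its partitions. Every worker holds $\rho$ pieces and returns their gradients separately. The error is then the fraction of erased pieces, so
\begin{equation}\label{eq:upper}
\error(\bm G,s)\le p^r+\sqrt{2rp^r/\Delta}+r/\Delta.
\end{equation}
This holds for every $n$ divisible by $r$, and the code does not depend on $s$.

\subsection{Lower Bound for Short Keys}
The first attack erases a few pieces, as in~\cite{Raviv}. These pieces may form a negligible fraction of the data, so we measure the damage through the dimension of the code.

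\begin{lemma}\label{lem:erase}
$E(r,\rho,b)\ge\dfrac{\Lambda}{\Lambda+r\Delta q^{1-1/M}}$.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
Fix $0<\Lambda'<\Lambda$ and let $t=\lfloor\Lambda'n/(rM)\rfloor$. For each of the $M$ placements, independently draw $t$ uniformly random pieces with replacement. Let $\cS$ be the set of all workers holding a drawn piece. Then $\EE|\cS|/n\to1-e^{-\Lambda'}<p$. Each of the $O(n)$ draws affects $|\cS|$ by at most $r$, so $\PP(|\cS|>s)\to0$.

Fix the actual key $\kappa$ and the matrix $G$. Let $i_1,\dots,i_t$ be the pieces drawn from placement $\kappa$. Let $\cU'\supset\cU$ be the set of workers that survive the draws from the other placements. It is independent of $i_1,\dots,i_t$, and
\[
\EE|\cU'|/n\to e^{-\Lambda'(1-1/M)}.
\]
Let $V'$ be the span of $\bm1$ and the columns of $G_{\cU'}$. For each piece $i$, define $y_i\in V'$ by $\langle g,y_i\rangle=g(i)$ for all $g\in V'$. For uniform $i$ we have $\EE_iy_i=\bm1$ and $\EE_i\|y_i\|^2=\dim V'\le\rho|\cU'|+1$. Hence $y=y_{i_1}+\dots+y_{i_t}$ satisfies
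\[
\EE\|y\|^2\le t(\rho\,\EE|\cU'|+1)+t(t-1).
\]
The optimal residual $g=\bm1-G_\cU\bm v$ lies in $V'$ and equals $1$ on erased pieces. Thus $\langle g,y\rangle=t$, and the Cauchy--Schwarz inequality gives
\[
\EE\|g\|^2\ge\frac{t}{\rho\,\EE|\cU'|+t}.
\]
The set $\cS$ is independent of the actual code, and the error is at most $1$ and nondecreasing in $\cS$. The last bound, less $\PP(|\cS|>s)$, is therefore a lower bound on $\error(\bm G,s)$. Let $n\to\infty$ and then $\Lambda'\to\Lambda$.
\end{IEEEproof}

\subsection{Lower Bound near the Random-Straggler Error}
Lemma~\ref{lem:erase} says nothing once its bound falls below $p^r$. For that range we use the following lemma, which also applies to nonlinear codes.

Let $(\Omega,\nu)$ be a finite probability space of pieces, and let $A_i\subset[n]$, $i\in\Omega$, be $r$-sets with $\nu\{i:j\in A_i\}=r/n$ for every worker $j$. Inner products are now taken in $L^2(\nu)$. Let $f(\cS)$ be the measure of the pieces erased by $\cS$, and let $c_\cS$ be the indicator function of the remaining pieces.

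\begin{lemma}\label{lem:main}
Fix $r\ge2$ and real numbers $\Delta,T\ge1$. Let $K$ be a self-adjoint operator on $L^2(\nu)$ with $0\preceq K\preceq I$ and $\trace K\le\Delta n$, and put
\[
\Phi(\cS)=f(\cS)+\frac1T\langle c_\cS,(I-K)c_\cS\rangle.
\]
Then
\[
\max_{|\cS|=s}\Phi(\cS)\ge p^r+c'_p\min\left\{\frac{p^r}T,\ \frac1{r^{3/2}}\sqrt{\frac{p^r}\Delta}\right\}-o(1).
\]
Here $c'_p>0$ depends only on $p$, and the term $o(1)$ tends to zero as $n\to\infty$, uniformly in $\Omega$, $\nu$, $(A_i)$ and $K$.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
Changing $o(n)$ workers changes $c_\cS$ on a set of measure $o(1)$, and so changes $f$ and $\Phi$ by $o(1)$. It is enough to bound $\EE\Phi(\cS)$ for a random set of size $pn+o(n)$ in probability. Since $\Phi\ge f$ and $f$ is nondecreasing, it is also enough to bound $\EE f(\cS)$ for a random set of size at most $pn+o(n)$.

We choose stragglers in two rounds. The first round puts each worker in $\cS_0$ independently with probability $p_0=p(1-1/r)$. Define $\varepsilon$ by $(1-p_0)\varepsilon=p/r$. Then
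\begin{equation}\label{eq:eps}
p_0+(1-p_0)\varepsilon=p,\qquad \varepsilon\ge\frac pr,\qquad 1-\varepsilon\ge q,\qquad \frac1\varepsilon-1=\frac{qr}p.
\end{equation}
Let $B_i=A_i\setminus\cS_0$, so that $\EE\,\varepsilon^{|B_i|}=p^r$. For each unordered pair $\sigma$ of workers, define
\[
h_\sigma(i)=\varepsilon^{|B_i|-2}\,\mathbb I(\sigma\subset B_i),\qquad
w_\sigma=\langle h_\sigma,\bm1\rangle,\qquad
m_\sigma=\nu\{i:B_i=\sigma\}.
\]
Note that $m_\sigma\le\|h_\sigma\|^2$. Put $a=\binom r2p^r/r^2$, which is at least $p^r/4$. For every piece $i$,
\begin{equation}\label{eq:h}
\varepsilon^2\,\EE\sum_\sigma h_\sigma(i)=\binom r2(1-p_0)^2\varepsilon^2p^{r-2}=a.
\end{equation}
In the same way,
\begin{equation}\label{eq:m}
\varepsilon^2\,\EE\sum_\sigma m_\sigma=a(1-1/r)^{r-2}\ge a/3.
\end{equation}
There are three cases, each with its own second round.

\emph{Case 1: $\varepsilon^2\,\EE\sum_\sigma\langle h_\sigma,(I-K)h_\sigma\rangle\ge a/12$.}
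Add each remaining worker $j$ to $\cS_0$ independently with probability $\varepsilon$, and let $x_j$ be the indicator of this event. Then $c_\cS(i)=1-\prod_{j\in B_i}x_j$. Given $\cS_0$, expand $c_\cS$ in the orthonormal basis of products of the variables $(x_j-\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$. The coefficient belonging to a pair $\sigma$ is $-\varepsilon(1-\varepsilon)h_\sigma$. By Parseval's identity and $I-K\succeq0$,
\[
\EE\Phi(\cS)\ge p^r+\frac{\varepsilon^2(1-\varepsilon)^2}{T}\,\EE\sum_\sigma\langle h_\sigma,(I-K)h_\sigma\rangle\ge p^r+\frac{q^2p^r}{48T}.
\]

From now on suppose that Case 1 does not hold. The Cauchy--Schwarz inequality gives $\langle h_\sigma,g\rangle^2\le w_\sigma\langle g,h_\sigma g\rangle$ for all $g$. This is an inequality between two quadratic forms in $g$. Taking the trace against $K$ yields
\begin{equation}\label{eq:lev}
\langle h_\sigma,Kh_\sigma\rangle\le w_\sigma\sum_iK_{ii}h_\sigma(i),
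\end{equation}
where $K_{ii}\ge0$ are the diagonal entries of $K$ in the basis of normalized point masses.

Call $\sigma$ \emph{heavy} if $w_\sigma\ge\tau:=1/(12\Delta n)$, and \emph{light} otherwise. By~\eqref{eq:h} and~\eqref{eq:lev},
\[
\varepsilon^2\,\EE\sum_{\sigma\text{ light}}\langle h_\sigma,Kh_\sigma\rangle\le\tau a\trace K\le a/12.
\]
Since $m_\sigma\le\langle h_\sigma,Kh_\sigma\rangle+\langle h_\sigma,(I-K)h_\sigma\rangle$, the light pairs contribute at most $a/6$ to~\eqref{eq:m}. Therefore
\begin{equation}\label{eq:heavy}
\varepsilon^2\,\EE\sum_{\sigma\text{ heavy}}m_\sigma\ge a/6.
\end{equation}
The heavy pairs form a graph on the workers. Let $L=100r/(pq)$, and call the $\lfloor n/L\rfloor$ workers of largest degree \emph{busy}, breaking ties by index.

\emph{Case 2: the heavy pairs with a busy endpoint contribute at least $a/12$ to~\eqref{eq:heavy}.}
Add all busy workers to $\cS_0$, and add each other worker independently with probability $\varepsilon$. Given $\cS_0$, piece $i$ is erased with probability at least $\varepsilon^{|B_i|}$. If $B_i$ is a pair with a busy endpoint, the probability is at least $\varepsilon$. By~\eqref{eq:eps}, the expected erased measure is at least
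\[
p^r+\Big(\frac1\varepsilon-1\Big)\frac a{12}\ge p^r\Big(1+\frac q{24}\Big).
\]
Now release each straggler independently with probability $\theta=1/(pL)=q/(100r)$. The resulting set $\cS$ has size at most $(p+1/L)(1-\theta)n+o(n)\le pn+o(n)$ in probability, and
\[
\EE f(\cS)\ge(1-r\theta)\,p^r\Big(1+\frac q{24}\Big)\ge p^r\Big(1+\frac q{32}\Big).
\]

\emph{Case 3: the graph $H$ of heavy pairs with no busy endpoint contributes at least $a/12$ to~\eqref{eq:heavy}.}
By~\eqref{eq:h}, the sum $\sum_\sigma w_\sigma$ has mean $a/\varepsilon^2$. Changing the status of one worker changes it by at most $\binom r2r/n$, so its variance is $O(1/n)$. With probability $1-o(1)$ it is thus at most $2a/\varepsilon^2$. On this event there are at most $2a/(\varepsilon^2\tau)$ heavy pairs, and every degree in $H$ is at most
\[
\Gamma=\frac{4aL}{\varepsilon^2\tau n}=\frac{48a\Delta L}{\varepsilon^2}.
\]
Off this event, replace $H$ by the empty graph. This changes its contribution by $o(1)$.

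Take independent standard Gaussian variables $Z_j$, and set
\[
\xi_j=\frac{Z_j+\Gamma^{-1/2}\sum_{v:\{j,v\}\in H}Z_v}{\sqrt{1+\deg_H(j)/\Gamma}}.
\]
Each $\xi_j$ is standard Gaussian, and the two ends of an edge of $H$ have correlation at least $\Gamma^{-1/2}$. Choose $z$ with $\PP(\xi_j>z)=\varepsilon$, and let $\cS=\cS_0\cup\{j:\xi_j>z\}$. Variables at distance greater than two in $H$ are independent, so $|\cS|=pn+o(n)$ by Chebyshev's inequality.

The events $\{\xi_j>z\}$ are increasing in the $Z_j$. By Harris's inequality~\cite{Harris}, increasing events in independent variables are positively correlated. Given $\cS_0$, every piece $i$ is therefore erased with probability at least $\varepsilon^{|B_i|}$. Pieces for which $B_i$ is an edge of $H$ do better. For standard Gaussians with correlation $\beta\ge0$, Plackett's identity~\cite{Plackett} gives
\[
\PP(\xi>z,\xi'>z)-\varepsilon^2=\int_0^\beta\frac{e^{-z^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du
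\ge\frac{\beta e^{-z^2}}{2\pi}\ge\frac{\beta q^2\varepsilon^2}{2}.
\]
The last step uses $q\varepsilon\le\min\{\varepsilon,1-\varepsilon\}\le\frac12e^{-z^2/2}$. Consequently
\[
\EE f(\cS)\ge p^r+\frac{q^2\varepsilon^2}{2\sqrt\Gamma}\,\EE\sum_{\sigma\in H}m_\sigma
\ge p^r+\frac{q^2\varepsilon}{24}\sqrt{\frac{a}{48\Delta L}}-o(1).
\]
Substituting $\varepsilon\ge p/r$, $a\ge p^r/4$ and $L=100r/(pq)$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:main}]
The upper bound follows from~\eqref{eq:upper}, because $\sqrt{2r}\le r$.

For the lower bound, fix a realization $G$. Let $P$ be the orthogonal projection onto its column space, so that $\trace P\le\rho n$. Every $G_\cU\bm v$ lies in this space and vanishes on the erased pieces. With $f$ and $c_\cS$ referring to the placement of $G$,
\begin{equation}\label{eq:split}
\|G_\cU\bm v-\bm1\|^2=f(\cS)+\|G_\cU\bm v-c_\cS\|^2\ge f(\cS)+\langle c_\cS,(I-P)c_\cS\rangle.
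\end{equation}
We now pool the keys. Let $\Omega$ be the disjoint union of the piece sets of all keys of positive probability, and spread the probability of each key uniformly over its pieces. Let $K$ be block diagonal with blocks $\EE[P\mid\kappa]$. Then $0\preceq K\preceq I$ and $\trace K\le\Delta n$. The expectation of the right side of~\eqref{eq:split} is $\Phi(\cS)$ with $T=1$. Writing $x=1/\Delta$ and $y=p^r$, Lemma~\ref{lem:main} gives
\begin{equation}\label{eq:lb}
E(r,\rho,b)-y\ge c'_p\min\{y,\ r^{-3/2}\sqrt{xy}\}.
\end{equation}

Let $C=2(\Lambda+1)/\Lambda$. Lemma~\ref{lem:erase} gives $E(r,\rho,b)\ge2x/(Cr)$. If $x\ge Cry$, the excess over $y$ is at least $x/(Cr)$, while $x+\sqrt{xy}\le2x$. If $x<Cry$, then $y\ge\sqrt{xy/(Cr)}$ and $x+\sqrt{xy}\le(1+\sqrt{Cr})\sqrt{xy}$, so the claim follows from~\eqref{eq:lb}.
\end{IEEEproof}

\subsection{Error at Large Redundancy}
The construction of Section~\ref{sec:construction} sends every gradient $r$ times. To prove Theorem~\ref{thm:sharp} we use about $qr$ times as many pieces and let the workers mix them. For a set $\cT$ of blocks, let $\cN(\cT)\subset[n]$ be their union.

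\begin{lemma}\label{lem:expand}
Fix $C\ge e/2$, $r\ge2C$ and $\Delta\ge1$, and let $\delta=3C\sqrt{\ln(r\Delta)/r}$. Take at most $r\Delta$ independent uniformly random partitions. With probability tending to $1$ as $n\to\infty$, every set $\cT$ of their blocks with $r|\cT|\le2Cn$ satisfies
\[
|\cN(\cT)|\ge n\big(1-e^{-r|\cT|/n}-\delta\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:partitions}.

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:sharp}]
The lower bound is Lemma~\ref{lem:erase}. For the upper bound, fix $\gamma\in(0,1/2)$ and put
\[
C=\ln\frac2{\gamma q}>\Lambda+\ln4,\qquad l=\lfloor(1-\gamma)q\rho r\rfloor.
\]
Choose $Ml$ partitions satisfying Lemma~\ref{lem:expand}. By assumption, $\delta\to0$ as $r\to\infty$. Take a uniform key and give $l$ partitions to each of its values, with one piece per block. Each placement has $k=ln/r\le(1-\gamma)q\rho n$ pieces. Fill the permitted entries of the encoding matrix with algebraically independent numbers.

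Fix $\cS$ of size $s$. For each key $\kappa$, let $\cT_\kappa$ maximize $|\cT|-\rho|\cN(\cT)\cap\cU|$ over the sets $\cT$ of its pieces. Comparison with the empty set gives
\begin{equation}\label{eq:deficient}
|\cN(\cT_\kappa)\cap\cU|\le|\cT_\kappa|/\rho.
\end{equation}
For $\cT'$ disjoint from $\cT_\kappa$, comparison with $\cT_\kappa\cup\cT'$ gives
\[
|\cT'|\le\rho\,|(\cN(\cT')\cap\cU)\setminus\cN(\cT_\kappa)|.
\]
By Hall's theorem, the pieces outside $\cT_\kappa$ can be matched to distinct columns of their holders in $\cU\setminus\cN(\cT_\kappa)$. The resulting square submatrix is nonsingular, by algebraic independence, and these columns vanish on $\cT_\kappa$. The decoder can therefore produce the indicator of the complement of $\cT_\kappa$. The error for key $\kappa$ is at most $|\cT_\kappa|/k$.

By~\eqref{eq:deficient}, $|\cN(\cT_\kappa)|\le s+k/\rho\le(1-\gamma q)n$. If $r|\cT_\kappa|>Cn$, then Lemma~\ref{lem:expand}, applied to a subset of $\cT_\kappa$, would give $|\cN(\cT_\kappa)|\ge(1-\gamma q/2-\delta)n$. This is impossible for large $r$. Hence $r|\cT_\kappa|\le Cn$ for every key.

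Next consider $\cT^{(j)}=\cT_1\cup\dots\cup\cT_j$. Whenever $r|\cT^{(j)}|\le2Cn$, inequality~\eqref{eq:deficient} gives $|\cN(\cT^{(j)})|\le s+2Cn/r$. Lemma~\ref{lem:expand} then implies
\[
\frac{r|\cT^{(j)}|}{n}\le\ln\frac1{q-\delta-2C/r}=\Lambda+o(1)\le C.
\]
It follows that $r|\cT^{(j+1)}|\le2Cn$. By induction the displayed bound holds for $j=M$, and
\[
\error(\bm G,s)\le\frac{(\Lambda+o(1))n}{rMk}=\frac{\Lambda+o(1)}{(1-\gamma)qr\Delta}.
\]
Since $\gamma$ is arbitrary, the theorem follows.
\end{IEEEproof}

\section{Nonlinear Keyed Gradient Codes}\label{sec:nonlinear}
We now count bits and allow arbitrary encoders and decoders. Let the gradients $X_1,\dots,X_k$ be independent standard Gaussian vectors in $\mathbb R^N$, independent of all secret randomness. For $g\in\mathbb R^k$ put $X(g)=k^{-1/2}\sum_ig(i)X_i$, and write $|\cdot|$ for the Euclidean norm. Since $\EE|X(g)|^2=N\|g\|^2$, the error of a linear code is its mean squared error per coordinate in estimating $X(\bm1)$.

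In a code of rate $R$, the key selects a placement as before. Each worker sends $NR$ bits, computed from its gradients and the secret randomness. The decoder knows this randomness and $\cU$, and outputs an estimate $\hat Y_\cU$. The error is
\[
\max_{|\cS|=s}\ \frac1N\,\EE|\hat Y_\cU-X(\bm1)|^2.
\]
Let $D(r,R,b)$ denote the optimal error as $n\to\infty$, with the same convention as for $E(r,\rho,b)$. The dimension $N\ge1$ is arbitrary and may depend on $n$.

\begin{theorem}\label{thm:nonlinear}
Fix $r\ge2$ and $p\in(0,1)$. For all integers $R\ge2$ and $b\ge0$,
\[
D(r,R,b)-p^r=\Theta\left(4^{-R}+\sqrt{\frac{b+\log R}{2^bR}}\right),
\]
where the implied constants depend only on $r$ and $p$.
\end{theorem}

We use two standard facts. First, if $Z$ is standard Gaussian in $\mathbb R^N$ and can be estimated from $W$ with error $d$ per coordinate, then $I(Z;W)\ge\frac N2\log\frac1d$~\cite{Cover}. Second, a standard Gaussian variable has a $t$-bit scalar quantizer with mean squared error $O(4^{-t})$~\cite{Graf}. Placing its levels at the centroids of the cells makes the error have mean zero.

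\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:nonlinear}]
Put $x=2^bR\ge2$.

For the upper bound, let $t=\min\{R,\lceil\log x\rceil\}$ and $\rho=\lfloor R/t\rfloor$. Use the construction of Section~\ref{sec:construction}, with each gradient coordinate quantized to $t$ bits. The decoder adds one quantized copy of each piece that is not erased. The quantization errors are independent with mean zero, so they add $O(4^{-t})=O(4^{-R}+x^{-2})$ to~\eqref{eq:upper}. As $\Delta=\rho2^b\ge x/(4\log x)$, the upper bound follows.

For the first term of the lower bound, fix $\cS$ and the secret randomness. Give the decoder the gradients of all pieces with at least two surviving holders. The other pieces that are not erased split into disjoint groups, one for each surviving worker. Given the revealed gradients, each message depends only on its own group, so the minimum mean squared errors of the group sums add. By the first fact, each is at least $4^{-R}$ times the variance of that sum. The erased pieces contribute their full variance. Averaging over a uniformly random $\cS$ of size $s$ gives
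\[
D(r,R,b)\ge p^r+rqp^{r-1}4^{-R}.
\]

For the second term, again fix the secret randomness, and let $W$ be the collection of all $n$ messages. Define the operator $Q\succeq0$ on $\mathbb R^k$ by
\[
\langle g,Qg\rangle=\frac1N\,\EE\big|X(g)-\EE[X(g)\mid W]\big|^2.
\]
Let $g_1,\dots,g_k$ be orthonormal eigenvectors with eigenvalues $d_1,\dots,d_k$. The vectors $X(g_u)$ are independent and standard Gaussian, so
\[
nNR\ge H(W)\ge\sum_uI(X(g_u);W)\ge\frac N2\sum_u\log\frac1{d_u}.
\]
Put $T=x^{1/4}$, and let $P$ project onto the span of the eigenvectors with $d_u\le1/T$. Since all $d_u\le1$,
\[
\trace P\le\frac{8nR}{\log x},\qquad Q\succeq\frac{I-P}T.
\]
The erased gradients are independent of the pair $(X(c_\cS),\hat Y_\cU)$, and $\hat Y_\cU$ is a function of $W$. Therefore
\[
\frac1N\,\EE|\hat Y_\cU-X(\bm1)|^2
=f(\cS)+\frac1N\,\EE|\hat Y_\cU-X(c_\cS)|^2
\ge f(\cS)+\frac1T\langle c_\cS,(I-P)c_\cS\rangle.
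\]
Pool the keys as in the proof of Theorem~\ref{thm:main}, and apply Lemma~\ref{lem:main} with $\Delta=8x/\log x$. For some $c>0$ depending on $r$ and $p$,
\[
D(r,R,b)-p^r\ge c\min\left\{x^{-1/4},\ \sqrt{\frac{\log x}x}\right\}.
\]
For $x\ge2$ the first entry is at least an absolute constant times the second. The larger of our two lower bounds on the excess is at least their average, which proves the theorem.
\end{IEEEproof}

\section{Conclusion}
For regular placements on many workers, we have determined how fast the error against stragglers chosen without the key approaches $p^r$ as secrecy and communication increase. At fixed redundancy the excess is determined up to a constant factor, for linear codes and for nonlinear codes with Gaussian gradients. For linear codes, the leading constant is exact when $r,b\to\infty$ with $\log(\rho2^b)=o(r)$. We have not determined the constants at fixed $r$, or the precise power of $r$ in Theorem~\ref{thm:main}. The upper bounds with $b>0$ also require the stragglers to be independent of the key. An adversary who learns the placement over many iterations is not covered.

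\appendices
\section{Proofs of Lemmas~\ref{lem:sample} and~\ref{lem:expand}}\label{app:partitions}
In both proofs, each partition is generated independently by cutting a uniformly random permutation of $[n]$ into consecutive blocks of length $r$.

\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:sample}]
Fix $\cS$ with $|\cS|=xn$, and let $Z$ be the number of blocks contained in $\cS$. Any $t$ distinct block positions all lie in $\cS$ with probability at most $x^{rt}$. Put $\mu=x^r\Delta n/r$. Expanding the product over the blocks shows that, for $y\ge0$,
\[
\EE(1+y)^Z\le(1+yx^r)^{\Delta n/r}\le e^{\mu y}.
\]
The right side is the corresponding expectation for a Poisson variable of mean $\mu$. The Chernoff bound, in Bernstein's form, therefore gives $\PP(Z\ge\mu+\sqrt{2\mu n}+n)\le e^{-n}$. There are only $2^n$ sets $\cS$, so some choice of partitions avoids all these events. Dividing by the number $\Delta n/r$ of blocks proves the lemma.
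\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:expand}]
Fix a set $\cT$ of block positions, with $t_u$ of them in partition $u$. A given worker lies outside $\cN(\cT)$ with probability $\prod_u(1-rt_u/n)\le e^{-r|\cT|/n}$. Reveal the $r|\cT|\le2Cn$ entries of these blocks one at a time. Two possible values of an entry can be coupled by transposing two worker labels in its permutation, which changes $|\cN(\cT)|$ by at most one. By Azuma's inequality, the claimed bound fails for $\cT$ with probability at most
\[
\exp\left(-\frac{\delta^2n}{4C}\right)=(r\Delta)^{-9Cn/(4r)}.
\]
There are at most $\Delta n$ blocks, so the number of sets $\cT$ is at most
\[
\left(\frac{er\Delta}{2C}\right)^{2Cn/r}\le(r\Delta)^{2Cn/r}.
\]
A union bound finishes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Baranyai's theorem~\cite{Baranyai} states that, when $r\mid n$, the $r$-subsets of $[n]$ can be arranged into $\binom{n-1}{r-1}$ partitions. If $\Delta\ge\binom{n-1}{r-1}$, divide these partitions into at most $M$ groups of at most $\rho$ each. Let the key select a group with probability proportional to its size, and use the code of Section~\ref{sec:construction}. Every $r$-set then has the same weight, so every $\cS$ of size $s$ causes error $\binom sr/\binom nr$.

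Conversely, suppose that a code has this error. The expected erased fraction has this same value on average over $\cS$. Hence, for every $\cS$ of size $s$, the expected erased fraction equals $\binom sr/\binom nr$, and the last term in~\eqref{eq:split} vanishes almost surely.

By Gottlieb's theorem~\cite{Gottlieb}, the inclusion matrix of $r$-sets against $s$-sets has rank $\binom nr$ when $r\le s\le n-r$. The first conclusion therefore forces every $r$-set to have the same weight in the pooled placement. In particular, every $r$-set occurs for some key of positive probability.

By the second conclusion, the column space of $\bm G$ almost surely contains every $c_\cS$. Their sum is a nonzero constant, so the column space also contains every function $i\mapsto\mathbb I(A_i\subset\cS)$. By Gottlieb's theorem again, these span all functions of $A_i$. Each placement thus uses at most $\rho n$ distinct $r$-sets. We obtain $M\rho n\ge\binom nr=\frac nr\binom{n-1}{r-1}$, as required.

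\end{document}
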